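# The Lifetime of Eigen-updating in Spectral Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering of an evolving graph can be made cheaper by updating a truncated eigen-decomposition of the Laplacian after each change, as in the IASC algorithm of Dhanjal, Gaudel and Clémençon. We ask what this algorithm does when edges come and go but the clusters never change. On a stationary planted partition graph of mean degree $d$, we show that it is systematically repelled from the eigenvectors it tracks. It remains accurate for of order $d\log d$ renewals of the edge set. Each stored eigenvector then turns orthogonal to the clusters within a window of order $d$, while the stored eigenvalues remain correct. We find the exact times and profiles of these transitions, and show that storing a fixed number of extra eigenvectors does not prevent the collapse. The cause is an interaction between optimal truncation and degree normalisation. Replacing the truncation by one step of subspace iteration reverses the drift and gives a polynomially longer lifetime.

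## 1 Introduction

Spectral clustering represents the vertices of a graph by a few eigenvectors of a Laplacian matrix and groups the resulting points [12]. When the graph evolves, computing these eigenvectors afresh after every change is wasteful. Building on the SVD updates of Zha and Simon [18], Dhanjal, Gaudel and Clémençon [3] proposed *Incremental Approximate Spectral Clustering* (IASC). It stores a rank-$\ell$ approximation of the shifted normalised Laplacian, adds each change of the Laplacian to it, and truncates the sum to rank $\ell$. Their error bound covers one update of an exact decomposition. Accumulated errors are handled by periodic recomputation.

Is recomputation needed if the clusters never change? In that case the initial decomposition would serve indefinitely, so any loss is caused by the updates themselves. We answer this question for a graph with $n$ vertices, $k$ planted clusters and mean degree $d$, in which every vertex pair is resampled at rate one. The results are the following.

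1. On the time scale $d$, the stored eigenvectors follow a subspace iteration run *backwards* (Theorem 4.2).
2. Let $\ell=k$. The stored eigenvector with eigenvalue $1+\theta_j$ makes an angle $\varphi_j(t)+o(1)$ with the true eigenspace, where
$$
\tan^2\varphi_j(t)=\frac{\kappa_j}{d}\,e^{2\gamma_jt/d},\qquad \gamma_j=\frac{3\theta_j^2}{4(1+\theta_j)^2},\qquad \kappa_j=\frac{5(4-3\theta_j^2)}{12\,\theta_j^2(1+\theta_j)^2}. \tag{1}
$$
For every fixed $\ell\ge k$, the lifetime has order $d\log d$, which amounts to order $nd^2\log d$ edge updates (Theorem 5.4).
3. For $\ell=k$, clustering succeeds before the first transition and fails after the last. A cruder update keeps it correct until time $d^{3/2-\zeta}$, for any $\zeta>0$ (Theorem 6.1).

The mechanism is as follows. Optimal truncation pulls the stored subspace towards the leading eigenvectors of $\sum B^2$, the sum of the *squared* changes of the Laplacian. Degree normalisation partly cancels the effect of an edge change on the cluster eigenvectors. They are therefore the *trailing* eigenvectors of this sum.

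Section 2 gives the model and reviews earlier work. Section 3 examines a single update, and Section 4 derives the drift. The lifetime is determined in Section 5 and applied to clustering in Section 6. Section 7 discusses the scope of the results.

**Notation.** Norms are Euclidean or spectral unless marked $F$ for Frobenius, and $\mathbf e_i$ is a coordinate vector. We write $\varepsilon=d^{-1/2}$. The symbol $\tilde O$ hides powers of $\log n$, and the positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Clustering a Stationary Graph

We use a planted version of the edge-Markovian graph of [2].

**Definition 2.1.** Split $n$ vertices into $k\ge2$ blocks of equal size. For a pair $e$, let $p_e=p$ inside a block and $p_e=q$ otherwise. Let $\pi$ be the law of the adjacency matrix $W$ with independent entries $W_e\sim\mathrm{Bernoulli}(p_e)$. The process $W_t$ starts from $\pi$, and each $W_e$ is redrawn at the rings of its own Poisson clock of rate one.

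We fix $k$, the rank $\ell\ge k$ and the ratio $q/p\in(0,1)$. We assume that the mean degree satisfies $n^{c_0}\le d\le n^{1-c_0}$ for a fixed $c_0>0$. The process is stationary and reversible, and it makes about $nd$ edge changes per unit time.

Let $D$ be the degree matrix and $A=D^{-1/2}WD^{-1/2}$, with zero rows at isolated vertices. The shifted Laplacian of [3] is $\hat L=I+A$. We have
$$
\bar A:=\mathbb EW/d=U\Theta U^T+O(1/n).
$$
Here $U=[u_1,\dots,u_k]$ is an orthonormal basis of the block-constant vectors, with $u_1$ constant, and $\Theta=\mathrm{diag}(\theta_j)$ has entries
$$
\theta_1=1,\qquad \theta_2=\dots=\theta_k=\theta:=\frac{p-q}{p+(k-1)q}.
$$
Put $\Pi=I-UU^T$. Let $\lambda_j=1+\theta_j$ for $j\le k$ and $\lambda_j=1$ for $k<j\le\ell$, and put $\Lambda_*=\mathrm{diag}(\lambda_1,\dots,\lambda_\ell)$.

**Definition 2.2.** The stored matrix is $Y=V\Lambda V^T$, where $V\in\mathbb R^{n\times\ell}$ has orthonormal columns $v_j$ and $\Lambda$ is symmetric. Initially $Y$ is the best rank-$\ell$ approximation of $\hat L_0$. Whenever an edge flips and $\hat L$ changes by $B$, the matrix $Y$ is replaced by $P'(Y+B)P'$. The orthogonal projector $P'$ is chosen by one of two rules:

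* **(T)** $P'$ projects onto the $\ell$ leading eigenvectors of $Y+B$.
* **(P)** $P'$ projects onto the column space of $(Y+B)V$.

Rule (T) is IASC without recomputation. Rule (P) is one step of subspace iteration followed by Rayleigh–Ritz projection. Both cost $O(n\ell^2)$ per edge change. We set $\omega=1$ for (T) and $\omega=0$ for (P), and always write $Q=I-VV^T$ and $S=\Lambda^{-1}$.

Error accumulation in such schemes has long been recognised. TIMERS [20] monitors the error in order to trigger a restart, and Staykov [15] compares refresh strategies. Eini et al. [4] develop Rayleigh–Ritz updates for evolving graphs. For the incremental SVD of a matrix receiving $m$ columns, Fareed and Singler [5] bound the error by $m$ times the truncation tolerance, and Zhang [19] improves the factor to $\sqrt m$ in the low-rank regime. Here each update discards a matrix of norm about $1/d$, so bounds of that form would say nothing beyond $d^2$ updates. Koch and Lubich [8] treat differentiable matrix paths, for which $\sum B^2$ vanishes in the limit.

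Incremental PCA is also known to be capable of getting stuck at a wrong subspace [1]. The failure studied here is different, since the algorithm starts at the right subspace and leaves it. Laenen and Sun [10] prove guarantees for a dynamic clustering algorithm that does not use truncated eigen-updates. We know of no earlier determination of the drift or the lifetime of IASC.

Three ideas in our proofs are classical. We remove fast fluctuations with correctors, as in the perturbed test function method [9]. The limiting equation is a weighted form of Oja's flow [13]. Our separation of a noisy linear phase from a deterministic escape follows Kifer [7] and the analysis of online PCA by Li et al. [11].

## 3 Single-edge Updating

### 3.1 The Change in the Stored Factors

We begin with a standard invariant subspace expansion [16], keeping track of the form of its remainder. It also fixes the choice of basis after each update.

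**Lemma 3.1.** *Let the spectrum of $\Lambda$ lie in a fixed compact subset of $(0,\infty)$, and let $\|B\|$ be sufficiently small. Put $\beta=\|BV\|$, $m_1=V^TBV$ and $m_2=V^TBQBV$. The updated matrix has factors $V',\Lambda'$ with*
$$
\begin{aligned}
V'-V&=QB\big(VS+\omega QBVS^2-VSm_1S+O(\|B\|\beta)\big)-\tfrac12VSm_2S+O(\|B\|\beta^2),\\
\Lambda'-\Lambda&=m_1+\tfrac12(Sm_2+m_2S)+O(\|B\|\beta^2).
\end{aligned}
$$

*Proof.* The new subspace is the column space of $V+T$, where $V^TT=0$ and $\|T\|=O(\|B\|)$. For (T) this follows from the Davis–Kahan theorem, and invariance of the subspace gives
$$
T=QB(V+T)(\Lambda+m_1+V^TBT)^{-1}.
$$
For (P) we have $T=QBV(\Lambda+m_1)^{-1}$. In both cases $\|T\|=O(\beta)$, and substitution shows that $T$ equals the first term in the formula for $V'-V$. Hence $T^TT=Sm_2S$ and $T^TBV=Sm_2$, up to $O(\|B\|\beta^2)$. It remains to expand $V'=(V+T)(I+T^TT)^{-1/2}$ and $\Lambda'=V'^T(Y+B)V'$. ∎

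### 3.2 The Change in the Laplacian

The pair $e=\{i,j\}$ flips at rate $r_e=p_e(1-W_e)+(1-p_e)W_e$, with sign $\chi_e=1-2W_e$. Note that $r_e\chi_e=p_e-W_e$ and $\bar r_e:=\mathbb Er_e=2p_e(1-p_e)$. Let $\Delta_e$ denote the change in a quantity caused by this flip. The generator of $(W,V,\Lambda)$ is then $\mathcal G=\sum_er_e\Delta_e$. Define
$$
N=A-\bar A,\qquad B_e=\Delta_eA,\qquad J=\sum_er_eB_e,\qquad \Sigma=\sum_er_eB_e^2 .
$$
With $E_e=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$ and $I_e=E_e^2$, the linearised counterparts are
$$
b_e=\tfrac1d\big(E_e-\tfrac12I_e\bar A-\tfrac12\bar AI_e\big),\qquad H=\sum_e(W_e-p_e)b_e,\qquad\bar\Sigma=\sum_e\bar r_eb_e^2 .
$$
For a family $F=(F_e)$ of matrices with at most $\ell$ columns, define its *size* and *weak size* by
$$
[F]^2=\sum_er_e\|F_e\|_F^2,\qquad [F]_w^2=\sup_{\|y\|=1}\sum_er_e\|y^TF_e\|^2 .
$$

Call a graph *good* if the following three conditions hold:

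* the number of neighbours of each vertex in each block is within $\sqrt d\log n$ of its mean;
* $\|W-\mathbb EW\|\le\sqrt d\log n$;
* $\|\sum_er_eb_e^2-\bar\Sigma\|\le\varepsilon^3\log n$.

**Lemma 3.2.** *For a good graph and unit vectors $x,y$:*

(a) *$\|H\|=\tilde O(\varepsilon)$, $N=H+\tilde O(\varepsilon^2)$ and $J=-H+\tilde O(\varepsilon^2)$.*

(b) *$\|B_e\|=O(\varepsilon^2)$, $[Bx]=O(\varepsilon)$ and $[Bx]_w=O(\varepsilon^2)$, and likewise for $b$. Moreover $[(B-\chi b)x]=\tilde O(\varepsilon^2)$.*

(c) *$\sum_er_e|y^TB_eNB_ex|=\tilde O(\varepsilon^4)$, and likewise with $b,H$ in place of $B,N$.*

(d) *$\Sigma=\bar\Sigma+\tilde O(\varepsilon^3)$ and $\bar\Sigma=\frac2d\big(I-\frac34U\Theta^2U^T+O(d^{-c})\big)$.*

*Proof.* Let $d_l$ denote the degrees. A flip changes one symmetric pair of entries and rescales two rows and columns. Thus $B_e=F_eA+AF_e+\tau_eE_e$, where
$$
F_e=\sum_{l\in e}\Big(-\frac{\chi_e}{2d_l}+O(d^{-2})\Big)\mathbf e_l\mathbf e_l^T,\qquad\tau_e=\frac{\chi_e}{\sqrt{d_id_j}}+O(d^{-2}).
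$$
We use $r_e\le1$, $\sum_{e\ni l}r_e=O(d)$ and $\|A\mathbf e_l\|=O(\varepsilon)$.

(a) With $\tilde W=W-\mathbb EW$ and $\tilde D=D-dI$, we have $H=d^{-1}(\tilde W-\frac12\tilde D\bar A-\frac12\bar A\tilde D)$. This is the linear term in the expansion of $A$ about $\bar A$. For $J$, sum the formula for $B_e$ using $r_e\chi_e=-\tilde W_e$, and bound the $O(d^{-2})$ terms by their row sums.

(b) The first two bounds follow from $\|B_ex\|\le Cd^{-1}\sum_{l\in e}(|x_l|+|(Ax)_l|)$. Since $\|Ax\|_\infty$ and $\|Ay\|_\infty$ are $O(\varepsilon)$,
$$
\sum_er_e(y^TB_ex)^2\le\frac C{d^2}\Big(1+d\sum_l\big(y_l^2(Ax)_l^2+x_l^2(Ay)_l^2\big)\Big)=O(\varepsilon^4).
$$
The same argument applies to $b$. The last assertion follows from
$$
\|(B_e-\chi_eb_e)x\|\le\tilde O(d^{-1})\sum_{l\in e}\big(\varepsilon|x_l|+\varepsilon|(Ax)_l|+|(Nx)_l|\big).
$$

(c) The family $(I-I_e)B_ex=(I-I_e)AF_ex$ has size $O(\varepsilon^2)$, and $\|I_eNI_e\|=O(\varepsilon^2)$. Apply the Cauchy–Schwarz inequality. The linearised version then follows from (a) and (b).

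(d) The first claim follows from (b) and goodness. For the second, use $p_e=O(d^{-c})$ and $\|\bar A\mathbf e_l\|=O(n^{-1/2})$. Summing over ordered pairs, we obtain, up to $O(d^{-c})$,
$$
\frac d2\,x^T\bar\Sigma x=\sum_{i,j}\bar A_{ij}\Big(x_j-\tfrac12(\bar Ax)_i\Big)^2=1-\tfrac34\|\bar Ax\|^2. \qquad ∎
$$

We next check that graphs are good. For independent centred symmetric summands of norm at most $R$ and total variance of norm at most $v$, the matrix Bernstein inequality [17] gives the tail bound $2n\exp(-x^2/(2v+2Rx/3))$. For the third condition we may take $R=O(\varepsilon^4)$ and $v=O(\varepsilon^6)$, and for the first two $R=1$ and $v=O(d)$. So a graph is bad with probability smaller than any power of $n$. The graph has law $\pi$ after each clock ring, so w.h.p. all graphs up to time $n^2$ are good. Every function that we average is polynomially bounded, and bad graphs contribute negligibly to its mean.

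The matrix $\mathbb E\Sigma$ is invariant under all permutations that preserve the partition. Together with (d), this gives the exact form
$$
\mathbb E\Sigma=\sigma_0I-\tfrac2d\,\Gamma,\qquad\Gamma=UaU^T,\qquad a=\mathrm{diag}(a_j),\qquad a_j=\tfrac34\theta_j^2+O(d^{-c}), \tag{2}
$$
where $\sigma_0$ is a scalar and $a_1>a_2=\dots=a_k$.

Finally, apply Lemma 3.1 to $A$, viewed as a perturbation of $U\Theta U^T$. It shows that the leading $k$-dimensional eigenspace of every good graph is within $\tilde O(\varepsilon)$ of the span of $U$. It also lets us choose the initial factors so that
$$
v_j(0)=u_j+\theta_j^{-1}\Pi H_0u_j+\tilde O(\varepsilon^2)\quad(j\le k),\qquad\Lambda_0=\Lambda_*+\tilde O(\varepsilon). \tag{3}
$$

## 4 Eigen-approximation Drift

### 4.1 Removing the Fluctuations

In unit time $V$ fluctuates by about $\varepsilon$, whereas its drift is only of order $\varepsilon^2$. To separate the two, put $h=V^TNV$ and $g=V^TNQNV$, and define
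$$
\begin{aligned}
X&=V-QNVS+\tfrac12QNQNVS^2-QNVShS-\tfrac12VSgS,\\
Z&=\Lambda-h+\tfrac12(Sg+gS).
\end{aligned}
$$

**Lemma 4.1.** *If the graph is good and $\frac12I\preceq\Lambda\preceq3I$, then*
$$
\mathcal GX=-\frac{2\omega-1}{d}\,Q\Gamma VS^2+R(W;V,S)+\tilde O(\varepsilon^4),\qquad\mathcal GZ=\tilde O(\varepsilon^3),
$$
$$
\big[\Delta X-\tfrac12(BQN-NB)VS^2\big]=\tilde O(\varepsilon^3),\qquad[\Delta Z]=\tilde O(\varepsilon^2).
$$
*Here $R$ is a polynomial in $(V,S)$. On bounded sets, its norm and Lipschitz constant are $\tilde O(\varepsilon^3)$. For fixed $(V,S)$, its mean under $\pi$ is $\tilde O(\varepsilon^4)$.*

*Proof.* **Jumps.** Write $\approx$ for equality up to a family of size $\tilde O(\varepsilon^3)$. Lemmas 3.1 and 3.2(b) give, in turn,
$$
\Delta V\approx QBVS,\qquad\Delta(NV)\approx BV+NBVS,\qquad\Delta(N^2V)\approx(BN+NB)V,
$$
$$
\Delta\Lambda\approx\Delta h\approx V^TBV,\qquad\Delta(V^TN^2V)\approx0 .
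$$
Call $V,NV,N^2V$ the *tall* factors and $\Lambda,S,h,V^TN^2V$ the *square* factors. The jumps of each factor have weak size $\tilde O(\varepsilon^2)$. For square factors, size and weak size are equivalent.

The matrix $Z$ is a polynomial in the square factors, which proves the bound on $[\Delta Z]$. The matrix $X$ is a sum of products of one tall factor with square factors. The product rule gives
$$
\begin{aligned}
\Delta(QNVS)&\approx QBVS+NBVS^2-BVShS, &\Delta(QNVShS)&\approx BVShS,\\
\Delta(QNQNVS^2)&\approx(BQN+NB)VS^2, &\Delta(VSgS)&\approx0.
\end{aligned}
$$
Combining these proves the claim about $\Delta X$.

**Drifts of the factors.** We now work up to errors $\tilde O(\varepsilon^4)$. By the weak size bound in Lemma 3.2(b), $\sum_er_eB_eMB_e=O(\varepsilon^4)$ whenever $M$ has bounded norm and rank. Put $\Sigma_V=V^T\Sigma V$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$
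\mathcal GV=QJVS+\omega Q\Sigma VS^2-\tfrac12VS\Sigma_VS,\qquad\mathcal G\Lambda=V^TJV+\tfrac12(S\Sigma_V+\Sigma_VS),
$$
and $\mathcal GS=-S(\mathcal G\Lambda)S$. Next use the identity
$$
\mathcal G(F_1F_2)=(\mathcal GF_1)F_2+F_1\mathcal GF_2+\sum_er_e\Delta_eF_1\Delta_eF_2 .
$$
With the jump formulae and Lemma 3.2(c), it yields
$$
\begin{aligned}
\mathcal G(NV)&=JV+N\mathcal GV+\Sigma VS,\\
\mathcal G(N^2V)&=JNV+N\mathcal G(NV)+\Sigma V,\\
\mathcal Gh&=(\mathcal GV)^TNV+V^T\mathcal G(NV)+S\Sigma_V,\\
\mathcal G(V^TN^2V)&=\mathcal G(NV)^TNV+(NV)^T\mathcal G(NV)+\Sigma_V .
\end{aligned}
$$
In the products that make up $X$ and $Z$, each cross term is bounded by a product of two weak sizes. On these products $\mathcal G$ therefore obeys the ordinary Leibniz rule, up to $\tilde O(\varepsilon^4)$.

**Cancellation.** It follows that, to this accuracy, $\mathcal GX$ and $\mathcal GZ$ are fixed polynomials in $V,V^T,S,N,J,\Sigma$. Give $N$ and $J$ weight one, and $\Sigma$ weight two. A monomial of weight $m$ is $\tilde O(\varepsilon^m)$. Write $\equiv$ for equality of the terms of weight at most two, and put $\Upsilon=QJVShS+QNVSV^TJVS$. Then
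$$
\begin{aligned}
\mathcal Gh&\equiv V^TJV+SV^T(JQN+\Sigma)V+V^T(NQJ+\Sigma)VS,\\
\mathcal G(QNVS)&\equiv QJVS+Q(NQJ+\Sigma)VS^2-VSV^T(JQN+\Sigma)VS-\Upsilon,\\
\mathcal G(QNVShS)&\equiv\Upsilon,\\
\mathcal G(QNQNV)&\equiv Q(JQN+NQJ+\Sigma)V,\\
\mathcal Gg&\equiv V^T(JQN+NQJ+\Sigma)V.
\end{aligned}
$$
With $\Omega=JQN-NQJ$, these combine to
$$
\mathcal GX\equiv(\omega-\tfrac12)Q\Sigma VS^2+\tfrac12Q\Omega VS^2+\tfrac12VSV^T\Omega VS,\qquad
\mathcal GZ\equiv\tfrac12\big(V^T\Omega VS-SV^T\Omega V\big).
$$
By Lemma 3.2, both $\Omega$ and $\Sigma-\mathbb E\Sigma$ are $\tilde O(\varepsilon^3)$. Replacing $\Sigma$ by $\mathbb E\Sigma$ gives the stated main term, by (2) and $QV=0$. Let $R$ collect the terms in $\Omega$ and $\Sigma-\mathbb E\Sigma$, together with the monomials of weight three. The norm and Lipschitz bounds follow.

**The mean of $R$.** Since $J=\mathcal GN$ and the graph process is reversible, $\mathbb E\Omega=0$ for fixed $Q$. In a monomial of weight three, we may replace $N,J,\Sigma$ by $H,-H,\mathbb E\Sigma$ at cost $\tilde O(\varepsilon^4)$. A monomial with one factor $H$ has mean zero. By independence, a monomial with three such factors has mean
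$$
\sum_e\mathbb E(W_e-p_e)^3\,M_0b_eM_1b_eM_2b_eM_3,
$$
where the $M_i$ are fixed and bounded. Its norm is at most $C\max_e\|b_e\|\,\|\bar\Sigma\|=O(\varepsilon^4)$. ∎

### 4.2 The Limiting Flow

We now pass to the slow time $s=t/d$. A dot denotes differentiation in $s$.

**Theorem 4.2.** *Fix $\zeta>0$ and let $1\le\bar s\le d^{1/2-\zeta}$. There is $\eta=\tilde O(\varepsilon\bar s)$ such that w.h.p. some Lipschitz path $\tilde V(s)$ of orthonormal frames satisfies, on $[0,\bar s]$,*
$$
\|V_{sd}-\tilde V(s)\|+\|\Lambda_{sd}-\Lambda_*\|\le\eta,
$$
$$
\dot{\tilde V}=-(2\omega-1)(I-\tilde V\tilde V^T)\,\Gamma\,\tilde V\Lambda_*^{-2}+O(\eta). \tag{4}
$$

*Proof.* Stop the process when a hypothesis of Lemma 4.1 first fails. Until then the jumps of $X$ and $Z$ have size $\tilde O(\varepsilon^2)$. By Doob's inequality, their martingale parts are w.h.p. $\tilde O(\varepsilon^2\sqrt{\bar sd})$ throughout. The drift errors sum to $\tilde O(\varepsilon^3\bar sd)$, and $X-V$ and $Z-\Lambda$ are $\tilde O(\varepsilon)$.

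Thus $\Lambda=\Lambda_*+\tilde O(\varepsilon\bar s)$, and w.h.p. the process is never stopped. Moreover, $V_{sd}$ is within $\tilde O(\varepsilon\bar s)$ of
$$
V_0-(2\omega-1)\int_0^s(Q\Gamma VS^2)_{s'd}\,ds' .
$$
Let $\tilde V(s)$ be the orthonormal polar factor of this matrix. The polar map is smooth near orthonormal frames, and its derivative at $V$ fixes every matrix whose columns are orthogonal to $V$. This gives (4). ∎

Rule (P) thus follows Oja's flow for $\Gamma$, and rule (T) follows it backwards. To see the effect on the clusters, put $\mathcal Y=(I-\tilde V\tilde V^T)U$ and $G=\mathcal Y^T\mathcal Y$. The eigenvalues of $G$ are the squared sines of the canonical angles between $U$ and $\tilde V$. Since $\tilde V^T\dot{\tilde V}$ is antisymmetric, (4) implies
$$
\dot G=(2\omega-1)(GaM+MaG)+\mathcal Y^T\mathcal E+\mathcal E^T\mathcal Y,\qquad\|\mathcal E\|=O(\eta), \tag{5}
$$
where $M=U^T\tilde V\Lambda_*^{-2}\tilde V^TU\succeq\frac14(I-G)$.

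**Corollary 4.3.** *Under rule (P), for fixed $\zeta\in(0,\frac12)$, w.h.p. $\|Q_tU\|=\tilde O(d^{-\zeta})$ for all $t\le d^{3/2-\zeta}$.*

*Proof.* Let $\Psi=\mathrm{tr}(aG)$. While $G\preceq\frac12I$, equation (5) gives $\dot\Psi\le-\frac14a_k\Psi+O(\eta\sqrt\Psi)$. By (3), $\sqrt\Psi=O(\eta)$ initially, and hence throughout. ∎

## 5 Eigen-approximation Lifetime

This section concerns rule (T). The correct subspace is an unstable equilibrium of (4), so the lifetime depends on the perturbation that starts the escape. That perturbation has norm of order $\varepsilon$, no larger than the error in Theorem 4.2. To identify it we need the finer information in Lemma 4.1.

The graph process is a product chain with spectral gap one. Therefore, for a vector-valued function $f$ of the graph and a deterministic weight $|w(t)|\le1$,
$$
\mathrm{Var}\,f\le\tfrac12\mathbb E[\Delta f]^2,\qquad\mathbb E\Big\|\int_0^Tw(t)\big(f(W_t)-\mathbb Ef\big)dt\Big\|^2\le2T\,\mathbb E\|f\|^2. \tag{6}
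$$

### 5.1 The Initial Perturbation

Put $\hat\gamma_j=a_j/\lambda_j^2=\gamma_j+O(d^{-c})$, $s_0=\frac1{24}\log d$ and $t_0=s_0d$. For $j\le k$, define $\xi_j=\xi_j'+\xi_j''$ by
$$
\xi_j'=\frac{\Pi H_0u_j}{\theta_j\lambda_j},\qquad
\xi_j''=\frac1{2\lambda_j^2}\int_0^{t_0}e^{-\hat\gamma_jt/d}\,\Pi\,\big(\mathrm dH_t\,H_{t-}-H_{t-}\,\mathrm dH_t\big)u_j .
$$
The first term comes from the initial graph, and the second is a discounted Lévy area of the later fluctuations. Let $\Xi=[\xi_1,\dots,\xi_k]$. Let $\Pi_0$ project onto the orthogonal complement of $U$ and the last $\ell-k$ columns of $V_0$. Thus $\Pi_0=\Pi$ when $\ell=k$.

**Lemma 5.1.** *W.h.p., $d\,\Xi^T\Xi=\mathrm{diag}(\kappa_j)+O(d^{-c})$, and the smallest singular value of $\Pi_0\Xi$ is at least $c\varepsilon$.*

*Proof.* Put $\nu_j=1-\frac34\theta_j^2$. We have $\mathbb EH^2=\frac12\bar\Sigma$. By (6) and Lemma 3.2(b), $\mathrm{Var}(u_i^TH^2u_j)=\tilde O(\varepsilon^6)$ and $\mathbb E\|U^THU\|^2=O(\varepsilon^4)$. Hence, w.h.p.,
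$$
d\,\langle\xi_i',\xi_j'\rangle=\frac{\nu_j}{\theta_j^2\lambda_j^2}\,1_{i=j}+O(d^{-c}). \tag{7}
$$

Put $C_e=b_eH-Hb_e$. Since $\sum_er_e\chi_eC_e=0$, the integral defining $\xi_j''$ is a martingale in its upper limit. For good graphs,
$$
\|C_e\|=\tilde O(\varepsilon^3),\qquad[Cu_j]=\tilde O(\varepsilon^2),\qquad[Cu_j]_w=\tilde O(\varepsilon^3). \tag{8}
$$
The matrix $C_e=\sum_f(W_f-p_f)(b_eb_f-b_fb_e)$ does not depend on $W_e$. Expanding and using the symmetry between $e$ and $f$ gives
$$
\begin{aligned}
\mathbb E\sum_er_e\langle C_eu_i,C_eu_j\rangle
&=2\,\mathbb E\,u_i^TH\bar\Sigma Hu_j-2\,\mathbb E\sum_e\bar r_e\,u_i^THb_eHb_eu_j\\
&=\frac{4\nu_j}{d^2}1_{i=j}+O(d^{-2-c}).
\end{aligned}
$$
The last step uses Lemma 3.2(c),(d) and $\bar r_e\le2r_e$. By the weak size bound in (8), inserting $\Pi$ changes this by only $\tilde O(\varepsilon^6)$.

By (6), the predictable covariation of $\xi_i''$ and $\xi_j''$ is w.h.p. within $\tilde O(\varepsilon^3)$ of its mean. Their inner product differs from this covariation by a martingale. Doob's inequality keeps both integrals $\tilde O(\varepsilon)$ up to $t_0$, so (8) bounds the predictable quadratic variation of that martingale by $\tilde O(t_0\varepsilon^8)$. Therefore, w.h.p.,
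$$
d\,\langle\xi_i'',\xi_j''\rangle=\frac{\nu_j}{2\gamma_j\lambda_j^4}1_{i=j}+O(d^{-c})=\frac{2\nu_j}{3\theta_j^2\lambda_j^2}1_{i=j}+O(d^{-c}). \tag{9}
$$

Finally, for any unit vector $y$ determined by $W_0$, (8) gives $y^T\xi_j''=\tilde O(\varepsilon^2)$ w.h.p. The cross terms between $\xi'$ and $\xi''$ are thus negligible, and the constants in (7) and (9) add up to $\kappa_j$. For the same reason, $\Pi_0\xi_j''=\xi_j''+\tilde O(\varepsilon^2)$ and $\langle\Pi_0\xi_i',\xi_j''\rangle=\tilde O(\varepsilon^3)$. So (9) also gives the singular value bound. ∎

**Lemma 5.2.** *W.h.p., $\|V_t-V_0\|=\tilde O(\varepsilon^{3/4})$ for all $t\le t_0$, and for $j\le k$,*
$$
\Pi_0v_j(t_0)=e^{\hat\gamma_js_0}\big(\Pi_0\xi_j+O(\varepsilon d^{-c})\big),\qquad U^Tv_j(t_0)=\mathbf e_j+\tilde O(\varepsilon).
$$

*Proof.* The vector field in (4) is $\tilde O(\varepsilon)$ at $V_0$ and is 3-Lipschitz on orthonormal frames. Since $e^{3s_0}=\varepsilon^{-1/4}$, Gronwall's inequality gives the first claim. It follows that $G=\tilde O(\varepsilon^{3/2})$ on $[0,s_0]$. Hence $U^T\dot{\tilde V}=\tilde O(\varepsilon)$ there, which gives the last claim.

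Put $x_j=\Pi_0X\mathbf e_j$. By (3) and $\theta_j^{-1}-\lambda_j^{-1}=(\theta_j\lambda_j)^{-1}$, we have $x_j(0)=\Pi_0\xi_j'+\tilde O(\varepsilon^2)$. For $t\le t_0$ we have $\Pi_0V=\tilde O(\varepsilon^{3/4})$. Since $\Pi_0\Gamma=0$,
$$
-\Pi_0Q\Gamma VS^2\mathbf e_j=\Pi_0V(V^T\Gamma V)S^2\mathbf e_j=\hat\gamma_j\big(x_j+\lambda_j^{-1}\Pi_0Hu_j\big)+\tilde O(\varepsilon^{3/2}).
$$
Lemma 4.1 now gives
$$
\mathcal Gx_j=\frac{\hat\gamma_j}dx_j+f_j(W)+\tilde O(\varepsilon^{7/2}),\qquad
f_j(W)=\Pi_0\Big(\frac{\hat\gamma_j}{d\lambda_j}Hu_j+R(W;V_0,S_0)\mathbf e_j\Big),
$$
$$
\Big[\Delta x_j-\frac{\chi}{2\lambda_j^2}\Pi_0Cu_j\Big]=\tilde O\big(\varepsilon^{11/4}+\varepsilon\|V_0^THu_j\|\big). \tag{10}
$$

In averaging these terms, we may treat $V_0$, $S_0$ and $\Pi_0$ as deterministic. To see this, run a second graph process from an independent start, with the same clocks and redraws. Outside an event of negligible probability, it coincides with $W_t$ after time $\log^2n$. Earlier times contribute only $\tilde O(\varepsilon^3)$ to the integral of $f_j$, and $\tilde O(\varepsilon^4)$ to the integrated square of (10).

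Now $f_j=\tilde O(\varepsilon^3)$ has mean $\tilde O(\varepsilon^4)$. By (6), w.h.p.,
$$
\int_0^{t_0}e^{-\hat\gamma_jt/d}f_j(W_t)\,dt=\tilde O(\varepsilon^2).
$$
Also $\mathbb E\|V_0^THu_j\|^2=O(\varepsilon^4)$ for fixed $V_0$. By (10), the martingale part of $e^{-\hat\gamma_jt/d}x_j(t)$ at time $t_0$ is therefore $\Pi_0\xi_j''+\tilde O(\varepsilon^{7/4})$ w.h.p. Dynkin's formula gives
$$
e^{-\hat\gamma_js_0}x_j(t_0)=\Pi_0\xi_j+\tilde O(\varepsilon^{3/2}).
$$
We may replace $x_j$ by $\Pi_0v_j$, because they differ by $\tilde O(\varepsilon)$ and $e^{-\hat\gamma_js_0}\le d^{-c}$. ∎

### 5.2 The Escape

The columns escape at different times. An error in an early column could therefore, in principle, overwhelm the much smaller displacement of a later one. The next lemma, which is deterministic, rules this out.

**Lemma 5.3.** *Let $\ell=k$, and let $w_1,\dots,w_k$ be orthonormal and orthogonal to $U$. Let $\psi_j\in(0,\pi/2)$ solve $\dot\psi_j=\hat\gamma_j\sin\psi_j\cos\psi_j$. Put $\sigma_j=\sin\psi_j$ and $v_j^*=\cos\psi_j\,u_j+\sigma_jw_j$. Suppose that a Lipschitz path $V(s)$ of orthonormal frames on $[s_0,\bar s]$ satisfies*
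$$
\|\dot V+Q\Gamma V\Lambda_*^{-2}\|\le\delta\min_j\sigma_j,\qquad\|v_j(s_0)-v_j^*(s_0)\|\le\delta\sigma_j(s_0)\quad(j\le k).
$$
*If $(1+\bar s)\delta^{1/3}$ is sufficiently small, then $\|v_j-v_j^*\|\le\delta^{2/3}\sigma_j$ on $[s_0,\bar s]$.*

*Proof.* Let $Q^*=I-V^*V^{*T}$. Direct substitution gives $\dot v_j^*=-\lambda_j^{-2}Q^*\Gamma v_j^*$ and $\|\dot v_j^*\|=\dot\psi_j$.

Put $\rho=\delta^{2/3}$, and argue up to the first time at which $\|v_j-v_j^*\|=\rho\sigma_j$ for some $j$. Until then $(\Gamma-a_jI)v_j=-a_j\sigma_jw_j+O(\rho\sigma_j)$. Multiplying by $v_i^T$ and by $Q$, we get
$$
v_i^T\Gamma v_j=O(\rho\sigma_j)\quad(i\ne j),\qquad Q\Gamma v_j=Q^*\Gamma v_j^*+O(\rho\sigma_j). \tag{11}
$$
Write $v_j=z_j+\sum_i\alpha_{ij}v_i^*$, where $z_j=Q^*v_j$. Let $\mu(s)\le\rho$ be the maximum of $\|z_j\|/\sigma_j$ over all $j$ and all times up to $s$. Put $\delta'=(1+\bar s)\delta$.

We have $\dot\alpha_{ij}=z_j^T\dot v_i^*+v_i^{*T}\dot v_j$ and $\|QV^*\|=\|Q^*V\|\le C\mu$. By (11) and $\rho^2\le\delta$,
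$$
|\dot\alpha_{ij}|\le C\mu(\dot\psi_i\sigma_j+\dot\psi_j)+C\delta\sigma_j .
$$
The angles increase and satisfy $\psi_j\le\frac\pi2\sigma_j$. Integration therefore gives
$$
|\alpha_{ij}-1_{i=j}|\le C\sigma_j(\mu+\delta'). \tag{12}
$$

Next, differentiating $\|z_j\|^2=v_j^TQ^*v_j$ gives
$$
\begin{aligned}
\frac12\frac{\mathrm d}{\mathrm ds}\|z_j\|^2={}&\sum_{i\ne j}\Big(\frac{\lambda_i^2}{\lambda_j^2}-1\Big)\alpha_{ij}\,z_j^T\dot v_i^*-\lambda_j^{-2}z_j^T\Gamma z_j\\
&+\lambda_j^{-2}\sum_i(z_j^Tz_i)(v_i^T\Gamma v_j)+O(\delta\sigma_j\|z_j\|).
\end{aligned}
$$
The second term is nonpositive. In the last sum, the terms with $i\ne j$ are controlled by (11), while $\lambda_j^{-2}v_j^T\Gamma v_j=\dot\sigma_j/\sigma_j+O(\rho)$. Using (12), we find
$$
\frac{\mathrm d}{\mathrm ds}\frac{\|z_j\|}{\sigma_j}\le C(\mu+\delta')\sum_i\dot\psi_i+C\delta .
$$
The integral of $\sum_i\dot\psi_i$ is at most $k\pi/2$, so Gronwall's inequality gives $\mu\le C\delta'$. By (12), $\|v_j-v_j^*\|\le C\delta'\sigma_j<\rho\sigma_j$. The first time considered above is therefore never reached. ∎

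We can now state the main result.

**Theorem 5.4.** *Run IASC without recomputation on the process of Definition 2.1, and fix $K>0$. W.h.p. the following hold simultaneously for all $t\le Kd\log d$.*

(i) *The stored eigenvalues are $\lambda_1,\dots,\lambda_\ell$, up to $\tilde O(d^{-1/2})$.*

(ii) *If $\ell=k$, then, with $\varphi_j(t)\in(0,\pi/2)$ given by (1),*
$$
v_j(t)=\cos\varphi_j(t)\,u_j+\sin\varphi_j(t)\,\frac{\xi_j}{\|\xi_j\|}+O(d^{-c}).
$$
*The canonical angles between the stored subspace and the leading $k$-dimensional eigenspace of $\hat L_t$ are $\varphi_j(t)+O(d^{-c})$.*

(iii) *For every fixed $\ell\ge k$, the $k$ leading stored eigenvectors span the cluster space up to $o(1)$ when $t\le\frac1{24}d\log d$. When $t\ge3\theta^{-2}d\log d$, we have $\|U^TV_t\|=o(1)$.*

*Proof.* Apply Theorem 4.2 with $\bar s=\max(K,1)\log d$, so that $\eta=\tilde O(\varepsilon)$. This gives (i).

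For (ii), let $w_1,\dots,w_k$ be the Gram–Schmidt orthonormalisation of the $\xi_j$. By Lemma 5.1, $\xi_j=\varepsilon\sqrt{\kappa_j}\,(w_j+O(d^{-c}))$. Define $\tan\psi_j(s)=\varepsilon\sqrt{\kappa_j}\,e^{\hat\gamma_js}$, which solves the equation for $\psi_j$ in Lemma 5.3. For $s\ge s_0$ we have $\eta\le d^{-c}\sin\psi_j(s)$. By Lemma 5.2 and (4), the path $\tilde V$ satisfies both hypotheses of Lemma 5.3 with $\delta=d^{-c}$.

Since $\hat\gamma_j=\gamma_j+O(d^{-c})$ and $\bar s=O(\log d)$, we have $\psi_j(t/d)=\varphi_j(t)+O(d^{-c})$. This proves the formula for $t\ge t_0$. For $t\le t_0$, both sides equal $u_j+O(d^{-c})$. The statement about angles follows because the exact eigenspace stays within $\tilde O(\varepsilon)$ of the span of $U$.

The first half of (iii) follows from (i) and Lemma 5.2. For the second half, observe that at time $t_0$,
$$
\Pi_0QU=-\Pi_0VV^TU=-\Pi_0[v_1,\dots,v_k]+\tilde O(\varepsilon^{3/2}).
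$$
Lemmas 5.1 and 5.2 then give $G(s_0)\succeq d^{-1+c}I$. Put $\Phi=\mathrm{tr}\big(a^{-1}(G^{-1}-I)\big)\ge0$. From (5) and $\|\mathcal YG^{-1}\|=\|G^{-1}\|^{1/2}$, we obtain
$$
\dot\Phi=-2\,\mathrm{tr}(MG^{-1})+O\big(\eta\|G^{-1}\|^{3/2}\big)\le-\tfrac12a_k\Phi+O\big(\eta(1+\Phi)^{3/2}\big).
$$
Initially $\Phi\le d^{1-c}$. While this bound holds, we have $\dot\Phi\le-(\frac38\theta^2-o(1))\Phi+o(1)$, so the bound persists. Since $\frac1{24}+\frac83\theta^{-2}<3\theta^{-2}$, it follows that $\Phi=o(1)$ for $s\ge3\theta^{-2}\log d$. This means $G=I-o(1)$, as required. ∎

For $\ell=k$, the $j$th eigenvector is thus lost at time
$$
T_j=\frac{2(1+\theta_j)^2}{3\theta_j^2}\,d\log d .
$$
At time $T_j+xd$, its squared overlap with $u_j$ tends to $1/(1+\kappa_je^{2\gamma_jx})$. The constant eigenvector goes first, at $T_1=\frac83d\log d$. The eigenvectors that distinguish the clusters go together at $T_2$. Since $T_2$ decreases with $\theta$, better separated clusters are lost sooner.

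## 6 Cluster Membership

IASC normalises the rows of its eigenvector matrix and applies $k$-means. As observed in [3], large canonical angles need not imply a poor clustering, so failure requires a separate argument. We count misclassified vertices under the best matching of labels.

**Theorem 6.1.** *Let $\ell=k$, and fix $\zeta\in(0,\frac12)$ and $K>0$. The following hold w.h.p.*

(i) *Under rule (T) for all $t\le(1-\zeta)T_1$, and under rule (P) for all $t\le d^{3/2-\zeta}$, every constant-factor approximate $k$-means solution misclassifies $o(n)$ vertices.*

(ii) *Under rule (T), for all $t$ with $(1+\zeta)T_2\le t\le Kd\log d$, every assignment of the normalised rows to the nearest of $k$ centres, with ties broken by index, misclassifies at least $\big(\frac{k-1}{2k}-o(1)\big)n$ vertices.*

*Proof.* (i) By Theorem 5.4 and Corollary 4.3, the embedding is $U+o(1)$ up to an orthogonal change of coordinates. The rows of $U$ have norm $\sqrt{k/n}$, and after normalisation they take $k$ orthonormal values. The normalised stored rows are therefore at total squared distance $o(n)$ from these values, and an approximate solution has cost $o(n)$. So all but $o(n)$ vertices are assigned to a centre within $\frac12$ of their block's value. These values are $\sqrt2$ apart, so each block has exactly one such centre.

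(ii) In this range, $V_t=\sqrt d\,\Xi\,\mathrm{diag}(\kappa_j^{-1/2})+o(1)$. Let $z_i\in\mathbb R^k$ be the $i$th row of $\sqrt{nd}\,\Xi$. We show that within each block these rows are asymptotically Gaussian.

Reveal the edges of $W_0$ one at a time, and then run the process until $t_0$. This makes $(z_i,z_{i'})$ the terminal value of a martingale. For good graphs we have
$$
\|\Pi\mathbf e_i\|_1\le2,\qquad\|b_e\|_{\infty\to\infty}\le2/d,\qquad\|H\|_{\infty\to\infty}=O(1),\qquad\|u_j\|_\infty=O(n^{-1/2}).
$$
Hence all its jumps are $O(\varepsilon)$. We also have $\|Hu_j\|_\infty=\tilde O(\varepsilon n^{-1/2})$ and, from the definition of $b_e$,
$$
\sum_er_e(x^Tb_ey)^2\le C\varepsilon^2\|x\|^2\|y\|_\infty^2 .
$$
The predictable covariation therefore grows at rate $\tilde O(1/d)$ after time zero. By (6), its terminal value is within $o(1)$ of its mean w.h.p. This mean is bounded, because vertices in a block are exchangeable and the proof of Lemma 5.1 gives $\mathbb E\|\Xi\|_F^2=O(1/d)$.

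The martingale central limit theorem [6, Chapter VIII] states that vanishing jumps and convergence of the predictable covariation to a constant matrix imply a centred Gaussian limit. Thus every subsequence has a further subsequence along which $(z_i,z_{i'})$ has such a limit. For distinct $i,i'$ in one block, the cross-covariance is $O(1/n)$, since the rows of that block are exchangeable and sum to zero. The two rows are therefore asymptotically independent. Consequently the empirical law of each block converges in probability, along the subsequence, to a centred Gaussian.

This Gaussian is nondegenerate. For a unit vector $w$, put $y=\sum_jw_ju_j/(\theta_j\lambda_j)$. The coefficient of the initial entry $W_{il}$ in $w^Tz_i$, before time is run, is
$$
\sqrt{n/d}\,\Big(y_l-\tfrac12(\bar Ay)_i+O(\|y\|_\infty/n)\Big).
$$
On a block where $|y_l|=\|y\|_\infty$, its absolute value is at least $c\varepsilon$. The initial edges alone therefore contribute variance at least $c$.

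Weak convergence to an absolutely continuous law is uniform over half-spaces [14]. This convergence is unaffected by perturbing the rows by $o(1)$ in mean square. Hence, uniformly over the stated times, every closed half-space with the origin on its boundary contains at most a fraction $\frac12+o(1)$ of the stored rows of each block. Row normalisation preserves membership of such half-spaces.

The $k$ nearest-centre cells are convex and disjoint. At least $k-1$ of them omit the origin, and each of these lies in a half-space of the kind just considered. Each therefore misses a fraction at least $\frac12-o(1)$ of the block to which it is matched. ∎

## 7 Discussion

We have determined how long truncated eigen-updating survives on a graph whose clusters do not change. For $\ell=k$, it clusters correctly through $(\frac83-o(1))\,nd^2\log d$ consecutive edge updates, far more than a sum of truncation errors could certify. It then fails, although the initial decomposition would still have been correct. The stored eigenvalues give no warning at leading order.

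Two features of the algorithm combine to produce this behaviour. The first is degree normalisation. With $W/d$ in place of $A$, each $B_e^2$ is diagonal, $\mathbb E\Sigma$ is a multiple of the identity, and $\Gamma$ vanishes. The second is optimal truncation. In Lemma 3.1, rules (T) and (P) differ only by the second-order term $QBQBVS^2$. That term improves the fit to $Y+B$ in each single update, but it changes the sign of the accumulated drift.

The results are asymptotic. They assume equal blocks, a common refresh rate, polynomially growing degrees, fixed rank and single-edge updates. For $\ell>k$ we obtain the order of the lifetime but not its constant. The stability of rule (P) relies on the form (2) of $\mathbb E\Sigma$, and we do not claim it when vertices change their edges at different rates. In that case $\mathbb E\Sigma$ acquires a nonconstant diagonal, which suggests that IASC drifts towards the most active vertices. Proving this, and treating ranks that grow with $n$, are natural next steps.
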